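# Approximating the efficiency-equity frontier in metric supply constrained location-distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Berenguer (2020) model the distribution of a scarce good by choosing facilities and shipments that maximize utility per cost, subject to a bound $\epsilon$ on a utility-based Gini coefficient. We study how well this model can be solved in polynomial time. For metric transportation costs and divisible supply, we give an algorithm whose plan has Gini coefficient at most $(1+\delta)\epsilon$ and at least $1/44$ of the optimal efficiency. The plan meets the supply, demand and capacity constraints of their formulation exactly. For each fixed $\delta>0$, the running time is polynomial in the input size and $1/\epsilon$, and the factor 44 does not depend on $\delta$. We then prove that the tolerance is indispensable. For every fixed rational $\epsilon\in(0,1)$ and every $\gamma\in(0,1)$, enforcing the bound exactly makes the problem NP-hard to approximate within $2^{(\log N)^{1-\gamma}}$, where $N$ is the input size. This holds even with linear utilities, divisible supply and all sites on a line.

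**Keywords.** location-distribution; Gini index; hard capacities; approximation algorithms; hardness of approximation

## 1 Introduction

A relief organization that cannot meet all demand must decide which warehouses to open and how much each region receives. It wants high utility per unit of cost, and it wants that utility to be shared evenly. Park and Berenguer (2020) express the second goal through a Gini coefficient of regional utilities, and they trace a trade-off curve by varying a bound $\epsilon$ on it. Their worst-case analysis bounds the number of iterations of two parametric methods. Each iteration, however, is an NP-hard integer program. This leaves open whether the curve can be computed efficiently with any guarantee.

The problem combines hard capacities, a free choice of the demand to be served, and an equity constraint that couples every pair of regions. We show that its approximability depends sharply on how strictly that constraint is enforced. Our contributions are the following.

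• **A constant factor with any fixed tolerance.** For metric costs and divisible supply, we compute a plan with Gini coefficient at most $(1+\delta)\epsilon$ and efficiency within a factor 44 of the optimum (Theorem 1). Opening costs, capacities and utility functions may all be heterogeneous. The same method approximates the whole frontier above any positive inequity level (Corollary 1). Corollary 2 gives the consequences for integer shipments and for utility segments that are filled in order.

• **Strong hardness without the tolerance.** Unless P = NP, no polynomial-time algorithm that respects the bound $\epsilon$ achieves a factor $2^{(\log N)^{1-\gamma}}$ (Theorem 2). In particular, no polylogarithmic factor is possible. The proof shows that when regions value supply at different rates, a single Gini constraint can simulate a monotone Boolean formula of depth three.

Section 2 discusses related work and Section 3 states the model. Section 4 develops the algorithm, Section 5 presents the lower bound, and Section 6 concludes. All proofs appear in the Appendix.

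## 2 Literature review

**Equity in location-distribution problems**

Mandell (1991) uses the Gini coefficient of allocated quantities in bicriteria models of public services. Lejeune and Prasad (2013) study Gini-based location on trees. Eisenhandler and Tzur (2019) and Alem et al. (2021) use Gini-based objectives in humanitarian logistics. Park and Berenguer (2020) replace quantities by regional utilities and combine the resulting index with capacitated location decisions. We know of no earlier approximation guarantee or superconstant lower bound for their model.

**Approximation algorithms for facility location**

For metric facility location with arbitrary hard capacities, Pál et al. (2001) gave the first constant factor, and Bansal et al. (2012) obtained a factor 5. Charikar et al. (2001) introduced outliers, that is, a bound on unserved demand. Constant factors for capacities together with outliers were first obtained for uniform opening costs (Dabas et al. 2024, Friggstad and Wu 2026), and Dabas (2026) recently gave a constant factor without that restriction. This is the case of our model with identity utilities and no equity constraint, and we claim no novelty for it. Without capacities, Inamdar and Varadarajan (2018) and Bajpai et al. (2025) treat coverage requirements for several groups. In all these problems, serving an additional client never violates a coverage requirement. It can violate a Gini bound.

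**Methods**

Several of our tools are borrowed. The separable bound in Lemma 1 is the continuous ranked probability score of Matheson and Winkler (1976), whose link to the Gini mean difference is known (Gneiting and Raftery 2007). Comparing shipments by path decomposition is standard in local search (Korupolu et al. 2000, Pál et al. 2001). Guarantees that preserve Lagrange multipliers go back to Jain and Vazirani (2001). Carr and Vempala (2002) extract convex combinations from an approximate separation oracle. Opening heavily used facilities and then augmenting a partial assignment is an idea of An et al. (2017).

## 3 Problem formulation

There are $n$ candidate facilities with opening costs $f_i\ge0$ and capacities $s_i$, and $m$ demand locations with demands $b_j>0$. The total supply $s$ satisfies $0<s\le\sum_j b_j$. Shipping one unit from $i$ to $j$ costs $d_{ij}$. Costs are *metric* if the $d_{ij}$ are distances between points, not necessarily distinct, of one metric space.

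Location $j$ has a concave piecewise linear utility function $\hat u_j$ with $\hat u_j(0)=0$. Its breakpoints are $0=a_j^0<\dots<a_j^{l_j}=b_j$ and its slopes are $c_j^1\ge\dots\ge c_j^{l_j}>0$. Let $\bar u_j=\hat u_j(b_j)$ and $W=\sum_j\bar u_j$. All data are rational, and $N$ is the encoding length of the input, including any parameters.

### 3.1 Plans and objective functions

**Definition 1.** *A **plan** $\pi$ consists of a set $S$ of open facilities, shipments $x_{ij}$ and segment amounts $z_j^t$ such that*

$$x\ge0,\qquad \sum_j x_{ij}\le s_i\ \ (i\in S),\qquad x_{ij}=0\ \ (i\notin S),\tag{1}$$

$$z_j:=\sum_i x_{ij}=\sum_t z_j^t,\qquad 0\le z_j^t\le a_j^t-a_j^{t-1},\qquad \sum_j z_j=s.\tag{2}$$

The utility recorded at $j$ is $u_j=\sum_t c_j^tz_j^t$. We write $f(S)=\sum_{i\in S}f_i$ and $d\cdot x=\sum_{i,j}d_{ij}x_{ij}$. The cost, total utility, efficiency and utility-based Gini coefficient of a plan are

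$$C=f(S)+d\cdot x,\qquad U=\sum_j u_j,\qquad EFF=\frac UC,\qquad G=\frac{\sum_{j<j'}|\bar u_{j'}u_j-\bar u_ju_{j'}|}{WU},$$

with $U/0=\infty$. We always have $0\le G\le1$. The measure *Ineq* of Park and Berenguer equals $WG$.

### 3.2 Model formulation

For $\epsilon\in(0,1]$, problem $P(\epsilon)$ is

$$EFF^*(\epsilon)=\max\{EFF(\pi):\ \pi\text{ is a plan and }G(\pi)\le\epsilon\}.$$

This is the first-phase problem of Park and Berenguer with divisible supply. As in their formulation, the constraints do not force the segments to be filled in order, so $u_j$ may be smaller than $\hat u_j(z_j)$. The two agree when utilities are linear. We return to this point and to integrality in Corollary 2.

## 4 Resolution method: reduction to capacitated facility location

Costs are metric throughout this section. In *capacitated facility location* (CFL), every location has a prescribed demand, which may be split among open facilities, and the goal is to minimize $f(S)+d\cdot x$. We use the following result as a black box.

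**Fact 1** (Bansal et al. 2012)**.** *For every fixed $\eta>0$, metric CFL with arbitrary hard capacities has a polynomial-time $5(1+\eta)$-approximation algorithm.*

We fix $\eta=10^{-3}$, $\alpha=5(1+\eta)$, $\alpha'=(1+\eta)\alpha$ and $\beta=2(1+\eta)^2\alpha'=10(1+\eta)^4$.

### 4.1 Suggested algorithm

**First phase: separating the Gini constraint.** Let $p_j=\bar u_j/W$, and let $r_j=u_j/\bar u_j\in[0,1]$ be the relative utility at $j$. Then $G=D(r)/\rho(r)$, where

$$\rho(r)=\sum_jp_jr_j=\frac UW,\qquad D(r)=\sum_{j<j'}p_jp_{j'}|r_j-r_{j'}|.$$

We compare each location with a few reference levels in place of the other locations. For $\tau\in[0,1]^K$, define

$$Q_\tau(y)=\frac{|\{l:\tau_l\le y\}|}{K},\qquad \varphi_\tau(v)=\int_0^1\big(\mathbf 1[v\le y]-Q_\tau(y)\big)^2\,dy.$$

The function $\varphi_\tau$ maps $[0,1]$ into $[0,1]$. Its slope is $2Q_\tau-1$, so it is convex and piecewise linear.

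**Lemma 1.** *(a) For all $r$ and $\tau$, we have $D(r)\le\sum_jp_j\varphi_\tau(r_j)$.*

*(b) Given $\rho_0,\epsilon,\delta\in(0,1]$, one can list $\epsilon^{-1}(2/\delta)^{O(1/\delta)}$ vectors $\tau$ with the following property. If $\rho_0\le\rho(r)\le2\rho_0$ and $D(r)\le\epsilon\rho(r)$, then some listed $\tau$ satisfies*

$$\sum_jp_j\varphi_\tau(r_j)\le(1+\delta)\epsilon\,\rho(r).\tag{3}$$

Once $\tau$ and a utility target $U_0$ are fixed, the locations interact only through the facilities and three sums: the supply, the total utility, and (3). This is an instance of the following problem.

**Definition 2.** *In the **linked problem** with $k$ links, each location $j$ has a polytope $M_j\subset\mathbb R_+\times\mathbb R^k$, given as the convex hull of listed rational points. At least one of these points has first coordinate $0$. A **configuration** $\pi=(S,x,w_1,\dots,w_m)$ satisfies (1) and $(z_j,w_j)\in M_j$ for all $j$, where $z_j=\sum_ix_{ij}$. It is **feasible** if $w(\pi):=\sum_jw_j$ equals a given target $w^*\in\mathbb Q^k$. The goal is a feasible configuration of minimum cost $C(\pi)=f(S)+d\cdot x$.*

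**Second phase: meeting the links on average.** We price the links with multipliers and compute at most $k+1$ configurations. A weighted average of them meets the target and has low cost (§4.2).

**Third phase: merging.** We turn these configurations into a single feasible one (§4.3).

The last two phases rely on one form of flow decomposition. We call a row sum of a shipment matrix a *load* and a column sum a *delivery*.

**Lemma 2.** *For nonnegative matrices $x,x'$, one can write $x'-x=\sum_eg^e$ in polynomial time so that:*

1. *Each entry, load and delivery of a piece $g^e$ is zero or has the same sign as in $x'-x$.*
2. *Each piece raises at most one load.*
3. *A piece that raises a delivery lowers no load.*

By property 1, for any coefficients $y_e\in[0,1]$, the entries, loads and deliveries of $x+\sum_ey_eg^e$ lie between those of $x$ and $x'$.

### 4.2 Parametric algorithm

Suppose that some feasible configuration costs at most $B$, where $B>0$. Fix $\lambda\in\mathbb Q^k$ and define

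$$h(S)=\min\{C(\pi)-\lambda\cdot(w(\pi)-w^*):\ \pi\text{ is a configuration with open set }S\}.$$

This is a linear program in $x$ and in the convex weights of the listed points. Its vertices are the *basic configurations*. Their encoding length is polynomial in the size of the instance, independently of $\lambda$.

Let $R_j(z)=\max\{\lambda\cdot w:(z,w)\in M_j\}$ and $R(z)=\sum_jR_j(z_j)$. Each $R_j$ is concave and piecewise linear on an interval that starts at $0$. If $\pi$ attains $h(S)$ and has deliveries $z$, then $\lambda\cdot w(\pi)=R(z)$. Moreover, $R_j$ is nondecreasing on $[0,z_j]$, since otherwise shipping less to $j$ would improve $\pi$.

The *pruning instance* of $\pi$ is the CFL instance with demands $z_j$, the original facilities, and some dummy facilities. Each linear piece of $R_j$ on $[0,z_j]$ gives one dummy. Its opening cost is zero and its capacity is the length of the piece. It is attached to $j$ by a pendant edge whose length is the slope of the piece. Using a dummy of $j$ represents withdrawing supply from $j$.

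| | |
|---|---|
| **Input:** | $\lambda$ and $B$. Set $S=\emptyset$. |
| **Step 1.** | Compute a basic configuration $\pi$ attaining $h(S)$, and let $\sigma=\lambda\cdot(w(\pi)-w^*)$. If $C(\pi)\le\alpha'(2(1+\eta)B+\sigma)$, stop. |
| **Step 2.** | Apply Fact 1 to the pruning instance of $\pi$. Let $S'$ be the set of original facilities that it opens. |
| **Step 3.** | Replace $S$ by the set with least $h$ among $S'$ and $S\cup\{i\}$, $i=1,\dots,n$. Go to Step 1. |
| **Output:** | The configuration $\pi$. |

Table 1: Add-or-prune algorithm.

The analysis rests on the next inequality. The multipliers enter it only through the net surplus $\sigma$, although the individual terms $R_j(z_j)$ may be far larger than $B$ and of either sign.

**Lemma 3.** *Let $S,\pi,\sigma,S'$ be as in Table 1, and let $\Delta$ be the largest of $0$, $h(S)-h(S')$ and the numbers $h(S)-h(S\cup\{i\})$. Then*

$$C(\pi)\le\alpha(2B+\sigma)+(\alpha n+1)\Delta.$$

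**Lemma 4.** *The algorithm in Table 1 stops in polynomial time. With polynomially many calls to it, one can find at most $k+1$ configurations $\pi^a$ and weights $\omega_a>0$ such that*

$$\sum_a\omega_a=1,\qquad\sum_a\omega_aw(\pi^a)=w^*,\qquad\sum_a\omega_aC(\pi^a)\le\beta B.$$

### 4.3 Worst-case analysis

A configuration with a small weight may be very expensive, so we cannot open all facilities that occur in Lemma 4. The next lemma selects among them.

**Lemma 5.** *From the output of Lemma 4, one can compute in polynomial time a feasible configuration of cost at most $(k+1)\sum_a\omega_aC(\pi^a)+k\max_if_i$.*

**Proposition 1.** *The metric linked problem has a polynomial-time $1.01(11k+10)$-approximation algorithm.*

Combining Lemma 1 with the case $k=3$ gives our first main result.

**Theorem 1.** *Assume metric costs and divisible supply, and let $\epsilon,\delta\in(0,1]$. Each of the following can be done deterministically in time $(2/\delta)^{O(1/\delta)}\epsilon^{-1}N^{O(1)}$.*

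**(a)** *Let $U_0>0$, and suppose that the cheapest plan with $U\ge U_0$ and $G\le\epsilon$ costs $C^*$. Find a plan with*
$$U\ge U_0,\qquad G\le(1+\delta)\epsilon,\qquad C\le43.5\,C^*.$$

**(b)** *If $P(\epsilon)$ is feasible, find a plan with $G\le(1+\delta)\epsilon$ and $EFF\ge EFF^*(\epsilon)/44$.*

The constant loss falls on cost alone. Utility and equity can therefore be tracked closely along the frontier.

**Corollary 1.** *Under the same assumptions, for $\epsilon_0,\delta\in(0,1]$ one can compute in time $(2/\delta)^{O(1/\delta)}(N/\epsilon_0)^{O(1)}$ a list of plans with the following property. For every plan $\pi$, some listed plan $\pi'$ satisfies*
$$G(\pi')\le(1+\delta)\max\{G(\pi),\epsilon_0\},\qquad U(\pi')\ge\frac{U(\pi)}{1+\delta},\qquad C(\pi')\le43.5\,C(\pi).$$

**Corollary 2.** *A plan returned by Theorem 1, with utility $U$ and Gini coefficient $G$, can be modified in polynomial time in either of the following ways without increasing its cost.*

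**(a)** *If $s$, the $s_i$ and the $a_j^t$ are integers and $\Lambda:=\sum_jc_j^1<U$, it can be made an integer plan with utility at least $U-\Lambda$ and Gini coefficient at most $(GU+\Lambda)/(U-\Lambda)$.*

**(b)** *Its shipments can be reduced so that $u_j=\hat u_j(z_j)$ for every $j$, with $U$ and $G$ unchanged. The amount shipped is then at most $s$.*

In the Angola study of Park and Berenguer, $\Lambda\le52$ and $U>400{,}000$. At that scale, rounding to integers raises the Gini coefficient by less than $0.0003$.

## 5 Necessity of the tolerance

With divisible supply, the feasibility of $P(\epsilon)$ is decided by a linear program in which all facilities are open. One might therefore hope to remove $\delta$ from Theorem 1 at the price of a larger constant. Our second main result rules this out.

**Theorem 2.** *Fix a rational $\epsilon\in(0,1)$ and any $\gamma\in(0,1)$. There is a constant $c_\epsilon>0$ such that, unless P = NP, no polynomial-time algorithm returns, for every feasible instance of $P(\epsilon)$, a plan with*

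$$G\le(1+c_\epsilon m^{-7})\,\epsilon\qquad\text{and}\qquad EFF\ge EFF^*(\epsilon)\big/2^{(\log N)^{1-\gamma}}.$$

*This holds even for linear utilities and sites on a line, with either divisible or integer supply.*

It follows that the running time in Theorem 1 cannot be made polynomial in $1/\delta$ unless P = NP. We reduce from the minimum monotone satisfying assignment problem.

**Fact 2** (Dinur and Safra 2004)**.** *Consider formulas that are an AND of clauses, where each clause is an OR of terms and each term is an AND of unnegated variables. For every $\gamma\in(0,1)$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{(\log N')^{1-\gamma}}$, where $N'$ is the size of the formula.*

The reduction uses the location effect. For a fixed ranking of the locations, the Gini constraint is linear. We choose the utility rates so that this linear part is nonnegative, with value zero at best, whenever nothing is shipped between sites. A plan that meets the bound must then respect the ranking and keep prescribed groups of distant locations at equal levels. These equalities act as AND gates, and shared capacities act as OR gates.

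## 6 Concluding remarks

For metric costs and divisible supply, the model of Park and Berenguer has a constant-factor approximation under any fixed relative tolerance on the Gini bound. Without a tolerance it has no polylogarithmic approximation unless P = NP. Treating an equity target as approximate thus changes what can be guaranteed. The algorithm uses enumeration and the ellipsoid method, and we make no claim about its practical speed.

Two questions remain open. Theorem 2 uses different utility rates at different locations, so it does not decide whether Mandell's index can be enforced exactly with a constant factor. For nonlinear utilities, our guarantee also does not cover the stricter model that requires both filling the segments in order and shipping exactly $s$.

## References

Alem, D., A. M. Caunhye, A. Moreno. 2021. Revisiting Gini for equitable humanitarian logistics. arXiv:2106.12686.

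An, H.-C., M. Singh, O. Svensson. 2017. LP-based algorithms for capacitated facility location. *SIAM Journal on Computing* **46**(1) 272–306.

Bajpai, T., C. Chekuri, P. Kulkarni. 2025. Covering a few submodular constraints and applications. arXiv:2507.09879.

Bansal, M., N. Garg, N. Gupta. 2012. A 5-approximation for capacitated facility location. *Proc. ESA*, 133–144.

Carr, R., S. Vempala. 2002. Randomized metarounding. *Random Structures & Algorithms* **20**(3) 343–352.

Charikar, M., S. Khuller, D. M. Mount, G. Narasimhan. 2001. Algorithms for facility location problems with outliers. *Proc. SODA*, 642–651.

Dabas, R. 2026. A constant-factor approximation for capacitated facility location with outliers. arXiv:2611.04094.

Dabas, R., N. Garg, N. Gupta. 2024. Capacitated facility location with outliers and uniform facility costs. *Proc. IPCO*.

Dinur, I., S. Safra. 2004. On the hardness of approximating label-cover. *Information Processing Letters* **89**(5) 247–254.

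Eisenhandler, O., M. Tzur. 2019. The humanitarian pickup and distribution problem. *Operations Research* **67**(1) 10–32.

Friggstad, Z., P. Wu. 2026. Multiple swap local search approximations for uniform-cost capacitated facility location with extensions to outliers. arXiv:2610.41187.

Gneiting, T., A. E. Raftery. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* **102**(477) 359–378.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Inamdar, T., K. Varadarajan. 2018. On the partition set cover problem. arXiv preprint.

Jain, K., V. V. Vazirani. 2001. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* **48**(2) 274–296.

Korupolu, M. R., C. G. Plaxton, R. Rajaraman. 2000. Analysis of a local search heuristic for facility location problems. *Journal of Algorithms* **37**(1) 146–188.

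Lejeune, M. A., S. Y. Prasad. 2013. Effectiveness–equity models for facility location problems on tree networks. *Networks* **62**(4) 243–254.

Mandell, M. B. 1991. Modelling effectiveness-equity trade-offs in public service delivery systems. *Management Science* **37**(4) 467–482.

Matheson, J. E., R. L. Winkler. 1976. Scoring rules for continuous probability distributions. *Management Science* **22**(10) 1087–1096.

Pál, M., É. Tardos, T. Wexler. 2001. Facility location with nonuniform hard capacities. *Proc. FOCS*, 329–338.

Park, C. H., G. Berenguer. 2020. Supply constrained location-distribution in not-for-profit settings. *Production and Operations Management* **29**(11) 2461–2483.

## Appendix

### A1. Proofs for Section 4

*Proof of Lemma 1.* Let $F(y)=\sum_{j:r_j\le y}p_j$. The distance $|r_j-r_{j'}|$ is the measure of the thresholds $y$ that separate the two values, so $D(r)=\int_0^1F(1-F)$. Expanding the square in $\varphi_\tau$ gives

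$$\sum_jp_j\varphi_\tau(r_j)=\int_0^1(F-2FQ_\tau+Q_\tau^2)=D(r)+\int_0^1(F-Q_\tau)^2.\tag{4}$$

This proves (a).

For (b), let $K=\lceil2/\delta\rceil$ and $\hat\tau_l=\min\{y:F(y)\ge(l-\frac12)/K\}$ for $l=1,\dots,K$. Then $Q_{\hat\tau}(y)$ is a multiple of $1/K$ nearest to $F(y)$. Hence $|F-Q_{\hat\tau}|\le\min\{1/(2K),F,1-F\}$, and

$$(F-Q_{\hat\tau})^2\le\frac{\min\{F,1-F\}}{2K}\le\frac{F(1-F)}K.$$

By (4), $\sum_jp_j\varphi_{\hat\tau}(r_j)\le(1+\delta/2)\epsilon\rho(r)$.

Round each $\hat\tau_l$ down to a multiple $\tau_l$ of $\zeta=\delta\epsilon\rho_0/4$. Then $\int_0^1|Q_\tau-Q_{\hat\tau}|\le\zeta$. Thus $\varphi_\tau\le\varphi_{\hat\tau}+2\zeta$, which gives (3).

It remains to count the candidates. The locations with $r_j\ge\hat\tau_1$ have total weight at least $1/2$, so $\hat\tau_1\le2\rho(r)\le4\rho_0$. This leaves at most $16/(\delta\epsilon)+1$ values for $\tau_1$. On $[\hat\tau_1,\hat\tau_K)$ we have $F(1-F)\ge1/(4K)$, so $\hat\tau_K-\hat\tau_1\le4KD(r)\le8K\epsilon\rho_0$. Given $\tau_1$, each other coordinate therefore has at most $32K/\delta+2$ values. □

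*Proof of Lemma 2.* Send flow $x'_{ij}-x_{ij}$ from $i$ to $j$ when this number is positive, and flow $x_{ij}-x'_{ij}$ from $j$ to $i$ when it is negative. Decompose the flow into cycles and into paths that run from nodes of positive net outflow to nodes of negative net outflow. Each cycle or path defines a piece.

A cycle changes no load or delivery. At its first node, a path raises a load or lowers a delivery. At its last node, it raises a delivery or lowers a load. It changes no other load or delivery, and all signs agree with those of $x'-x$. The three properties follow. □

*Proof of Lemma 3.* Let $\pi$ have shipments $x$ and deliveries $z$. Let $S^*,x^*,z^*$ belong to a feasible configuration of cost at most $B$. Since $R(z^*)\ge\lambda\cdot w^*$, we have $R(z)-R(z^*)\le\sigma$.

*Decomposition.* Apply Lemma 2 to $x^*-x$ and add up the pieces in groups:

- $g^-$ collects the pieces that raise no delivery;
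- $g^0$ collects those that raise a delivery and no load;
- $g^i$, for $i\in S^*$, collects those that raise a delivery and the load of $i$.

For a matrix $g$ with column sums $z(g)$, let $\mathrm{gain}(g)=R(z+z(g))-R(z)-d\cdot g$. All groups change a given delivery in the same direction, and such increments of a concave function are subadditive. Therefore

$$\mathrm{gain}(x^*-x)\le\mathrm{gain}(g^-)+\mathrm{gain}(g^0)+\sum_{i\in S^*}\mathrm{gain}(g^i).$$

The matrix $x+g^0$ satisfies (1) for $S$, so $\mathrm{gain}(g^0)\le0$ by the optimality of $\pi$. The matrix $x+g^i$ satisfies (1) for $S\cup\{i\}$, so $\mathrm{gain}(g^i)\le f_i+\Delta$. It follows that

$$-\mathrm{gain}(g^-)\le f(S^*)+n\Delta+\sigma+d\cdot x^*-d\cdot x.\tag{5}$$

*The pruning instance has a cheap solution.* The groups other than $g^-$ lower no load. The loads of $x+g^-$ are therefore at most those of $x^*$, and its deliveries are at most $z$. Open $S^*$, ship $x+g^-$, and cover the shortfall at each location from its own cheapest dummies. By concavity, the dummy shipments cost $R(z)-R(z+z(g^-))$. By (5), the total cost is

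$$f(S^*)+d\cdot x-\mathrm{gain}(g^-)\le2B+\sigma+n\Delta.$$

Hence the solution found in Step 2 costs at most $\alpha(2B+\sigma+n\Delta)$.

*Converting that solution.* Among the cheapest assignments to $S'$ and all dummies, take one that maximizes the amount that dummies ship to their own locations. Suppose that a dummy of $j$ ships to some $j'\ne j$. The dummies of $j$ have total capacity $z_j$, so $j$ receives a positive amount from a facility $i$ that is not one of them. Exchange the destinations of a small equal amount of these two shipments. The cost per unit changes by $d(i,j')-d(i,j)-d(j,j')\le0$, and the maximized amount increases. This is a contradiction.

So each dummy serves only its own location. Let $x'$ and $z'$ be the shipments and deliveries from the original facilities. By concavity, the dummy shipments cost at least $R(z)-R(z')$. Using $\sigma=R(z)-\lambda\cdot w^*$, we obtain

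$$h(S')\le f(S')+d\cdot x'-R(z')+\lambda\cdot w^*\le\alpha(2B+\sigma+n\Delta)-\sigma.$$

The claim follows from $C(\pi)-\sigma=h(S)\le h(S')+\Delta$. □

*Proof of Lemma 4.* Consider an iteration that does not stop. Put $Y=2B+\sigma$ and $\Gamma=h(S)-2B=C(\pi)-Y$. Since $C(\pi)\ge0$ and $\alpha'>1$, the failed test gives

$$C(\pi)\ge C(\pi)/\alpha'>Y+2\eta B,$$

so $\Gamma>2\eta B$. Let $\theta=(\alpha'-\alpha)/(\alpha'-1)\in(0,1)$. Then

$$C(\pi)-\alpha Y=\theta\Gamma+(1-\theta)(C(\pi)-\alpha'Y)>\theta\Gamma.$$

Lemma 3 gives $\Delta>\theta\Gamma/(\alpha n+1)$. After Step 3, the new value of $\Gamma$ is thus at most $(1-\theta/(\alpha n+1))\Gamma$. The initial value of $\Gamma/B$ is at most exponential in the encoding length of the instance, $B$ and $\lambda$. The number of iterations is therefore polynomial.

Now consider the following system in $\mu\in\mathbb R^k$:

$$\mu\cdot(w(\pi)-w^*)\le C(\pi)-\beta B\qquad\text{for all basic configurations }\pi.\tag{6}$$

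Given a rational $\mu$, run Table 1 with $\lambda=\mu/\alpha'$. Its output satisfies

$$C(\pi)-\mu\cdot(w(\pi)-w^*)\le2(1+\eta)\alpha'B<\beta B,$$

so it gives a violated inequality. Thus (6) has no solution, and we have a polynomial-time separation oracle for it.

The ellipsoid method decides in oracle-polynomial time whether a polyhedron is empty, given a separation oracle and a bound on the encoding length of each defining inequality (Grötschel et al. 1988, Theorem 6.4.1). Run it on (6). The oracle's answers are also valid for the subsystem of the polynomially many inequalities returned, so this subsystem has no solution either.

By Farkas' lemma, some convex combination of the returned configurations satisfies $\sum_a\omega_aw(\pi^a)=w^*$ and $\sum_a\omega_aC(\pi^a)<\beta B$. Minimize the average cost subject to these $k$ equations, $\sum_a\omega_a=1$ and $\omega\ge0$. A basic optimum has at most $k+1$ positive weights. □

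*Proof of Lemma 5.* Call $a$ *heavy* if $\omega_a\ge1/(k+1)$ and *light* otherwise. Some index is heavy, so at most $k$ are light. Let $H$ be the union of the open sets $S^a$ of the heavy configurations. Let $\pi^0$ be the average of the heavy configurations with weights proportional to $\omega_a$. It is a configuration with open set $H$.

For each light $a$, apply Lemma 2 to $x^a-x^0$. For $i\in S^a\setminus H$, let $g^{a,i}$ be the sum of the pieces that raise the load of $i$. Let $g^{a,0}$ be the sum of the other pieces, which raise loads only in $H$. If $z_j^a\ne z_j^0$, set

$$\vartheta_j^{a,i}=\frac{z_j(g^{a,i})}{z_j^a-z_j^0}.$$

Otherwise set $\vartheta_j^{a,0}=1$ and $\vartheta_j^{a,i}=0$ for $i\ne0$. In both cases these numbers are nonnegative and sum to $1$ over $i$.

For $y_{a,i}\in[0,1]$, define

$$x^a(y)=x^0+\sum_iy_{a,i}g^{a,i},\qquad w_j^a(y)=w_j^0+\sum_iy_{a,i}\vartheta_j^{a,i}(w_j^a-w_j^0).$$

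The resulting point of location $j$ lies on the segment from $(z_j^0,w_j^0)$ to $(z_j^a,w_j^a)$, hence in $M_j$. By Lemma 2, we obtain a configuration that uses only $H$ and the facilities $i$ with $y_{a,i}>0$.

Let $\pi(y)$ be the uniform average of $k+1$ configurations: the one just defined for each light $a$, and copies of $\pi^0$. Its shipments $x(y)$ and its vector $w(\pi(y))$ are affine in $y$. Solve the linear program

$$\min\Big\{\sum_{a,\ i\ne0}f_iy_{a,i}+d\cdot x(y):\ w(\pi(y))=w^*,\ 0\le y\le1\Big\}.$$

At $y_{a,i}=(k+1)\omega_a$, the shipments and link vectors of $\pi(y)$ are those of

$$\pi^0+\sum_{a\text{ light}}\omega_a(\pi^a-\pi^0)=\sum_a\omega_a\pi^a.$$

So this point is feasible, and the optimal value is at most $(k+1)\sum_{a\text{ light}}\omega_af(S^a)+\sum_a\omega_a\,d\cdot x^a$.

A basic optimum has at most $k$ fractional coordinates. Paying in full for their facilities adds at most $k\max_if_i$. Finally, $f(H)\le(k+1)\sum_{a\text{ heavy}}\omega_af(S^a)$. Adding the three bounds proves the lemma. □

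*Proof of Proposition 1.* Linear programming decides feasibility and finds a feasible configuration of cost zero if there is one. Otherwise the optimal value $OPT$ is positive and has polynomial encoding length. We try polynomially many powers $B$ of $1+\eta$, one of which satisfies $OPT\le B\le(1+\eta)OPT$.

For each $B$, delete the facilities with $f_i>B$ and apply Lemmas 4 and 5. Abandon the trial if it fails or exceeds their time bound. Return the cheapest feasible configuration found. For the correct $B$, no facility of an optimum is deleted, and the cost is at most

$$((k+1)\beta+k)B\le(1+\eta)^5(11k+10)\,OPT\le1.01(11k+10)\,OPT.\qquad\square$$

*Proof of Theorem 1.* (a) Let $\rho_0$ range over the numbers $2^lU_0/W\le1$ with $l=0,1,\dots$, and let $\tau$ range over the corresponding list of Lemma 1(b). For each $j$, define the polygon

$$Z_j=\Big\{\Big(\sum_tz^t,\sum_tc_j^tz^t\Big):\ 0\le z^t\le a_j^t-a_j^{t-1}\Big\}.$$

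Let $M_j$ consist of the points $(z,(z,v,e))$ for which some $u$ satisfies

$$(z,u)\in Z_j,\qquad0\le v\le u,\qquad p_j\big(\varphi_\tau(u/\bar u_j)-(1+\delta)\epsilon\,u/\bar u_j\big)\le e\le1.$$

Since $\varphi_\tau$ is convex and piecewise linear, $M_j$ is a linear image of a polytope in $\mathbb R^4$ with $O(l_j+K)$ facets. A list of generating points is therefore computable in polynomial time. Also $(0,(0,0,1))\in M_j$, so some generating point has first coordinate $0$. Set $w^*=(s,U_0,0)$.

A plan that satisfies $U\ge U_0$ and (3) gives a feasible configuration of the same cost, because the $v_j$ and $e_j$ can absorb the slack. Conversely, from a feasible configuration we recover segment amounts by linear programming. They form a plan of the same cost that satisfies $U\ge U_0$ and (3). By Lemma 1(a), this plan has $G\le(1+\delta)\epsilon$.

By Lemma 1(b), one of the enumerated instances has optimal value at most $C^*$. Apply Proposition 1 to each feasible instance and keep the cheapest plan. It costs at most $1.01\cdot43\,C^*\le43.5\,C^*$.

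(b) Every plan has $s\min_{j,t}c_j^t\le U\le W$. Run (a) for $U_0$ on a geometric grid of ratio $1.01$ over this range, and return the most efficient plan. Let $\pi^*$ be optimal for $P(\epsilon)$. Some grid point satisfies $U_0\le U(\pi^*)\le1.01\,U_0$. The plan found for it has efficiency at least $U_0/(43.5\,C(\pi^*))\ge EFF^*(\epsilon)/44$. □

*Proof of Corollary 1.* Run Theorem 1(a) with tolerance $\delta/3$. Let $\epsilon$ range over a geometric grid of ratio $1+\delta/3$ on $[\epsilon_0,1]$, including both endpoints. Let $U_0$ range over a grid of ratio $1+\delta$ on the interval used in part (b). Given $\pi$, round $\max\{G(\pi),\epsilon_0\}$ up and $U(\pi)$ down to these grids, and use $(1+\delta/3)^2\le1+\delta$. □

*Proof of Corollary 2.* (a) Keep $S$, and let $X_j^t=z_j^1+\dots+z_j^t$. Constraints (1) and (2) describe a network flow of value $s$. The flow reaching $j$ passes along a chain of arcs carrying $X_j^{l_j},\dots,X_j^1$, and $z_j^t$ leaves for the sink after the arc carrying $X_j^t$. Restrict each $X_j^t$ to lie between the floor and the ceiling of its present value. A minimum-cost flow can then be chosen integral, and it costs no more than the given plan.

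With $c_j^{l_j+1}=0$, we have $u_j=\sum_t(c_j^t-c_j^{t+1})X_j^t$, so $u_j$ changes by at most $c_j^1$. Thus $U$ changes by at most $\Lambda$, and the numerator of $G$ changes by at most $W\Lambda$.

(b) We have $u_j\le\hat u_j(z_j)$. Scale the shipments to $j$ down to the total $\hat u_j^{-1}(u_j)$, and fill the segments in order. □

### A2. Proof of Theorem 2

*Construction.* Take a formula as in Fact 2, with variable set $V$, with $\chi\ge1$ clauses and with terms $T=1,\dots,\nu$. Each term belongs to one clause. We assume that clauses and terms are nonempty and that every variable occurs. By repeating variables, we give every term exactly $q$ occurrences.

The demand locations form ordered *blocks*.

- Block $0$ is a single location $0$, the *anchor*.
- Block $2T-1$ is a single location, the *floor* of $T$.
- Block $2T$ has one *clause location* and one *variable location* for each of the $q$ occurrences in $T$.

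The $m'=\nu(q+2)$ locations other than the anchor have $\bar u_j=1$. The anchor has $\bar u_0=A:=\lceil2m'/(1-\epsilon)\rceil$. Thus $W=A+m'\le4m'/(1-\epsilon)$.

Write $j'\prec j$ if $j'$ lies in an earlier block than $j$. Define

$$\theta_j=\sum_{j'\prec j}\bar u_{j'}-\sum_{j'\succ j}\bar u_{j'}-\epsilon W,\qquad b_j=\bar u_j|\theta_j|,\qquad\hat u_j(z)=\bar u_jz/b_j.$$

Then $r_j=z_j/b_j$ and $\theta_0=-(m'+\epsilon W)<0$. For $j\ne0$,

$$\theta_j\ge(1-\epsilon)A-(1+\epsilon)m'+1\ge1.$$

So $1\le b_j\le W$ for $j\ne0$, and locations in one block have equal demands.

Let $\kappa=\epsilon/\nu$ and $\ell_T=1-\epsilon+(T-1)\kappa$. A location $j$ in block $2T-1$ or $2T$ has *base amount* $\bar z_j=b_j\ell_T$. Define the supply $s$ and a small number $\xi$ by

$$\frac s2=\sum_{j\ne0}\bar z_j+(q+1)\kappa\chi,\qquad\xi=\frac{\kappa}{14\nu W^3}.$$

Place the sites of Table 2 on a line, with spacing $|V|/\xi$. Each has a facility of opening cost $0$. Each variable site also has a *paid* facility of opening cost $1$ and capacity $s$.

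| Site | Demand locations at the site | Capacity of the free facility |
|---|---|---|
| anchor | the anchor | $s/2$ |
| one per floor | that floor | its base amount |
| one per clause | the clause locations of its terms | their total base amount plus $\kappa$ |
| one per variable | the locations of its occurrences | their total base amount |

Table 2: Sites of the reduction.

*An identity.* For $j\prec j'$, write $|r_j-r_{j'}|=(r_{j'}-r_j)+2(r_j-r_{j'})^+$. Every plan then satisfies

$$WU(G-\epsilon)=\sum_j\bar u_j\theta_jr_j+E=s-2z_0+E,\tag{7}$$

where

$$E=\sum_{\{j,j'\}\text{ in one block}}|r_j-r_{j'}|+2\sum_{j\prec j'}\bar u_j\bar u_{j'}(r_j-r_{j'})^+\ge0.$$

The second equality in (7) holds because $\bar u_j\theta_jr_j$ equals $z_j$ for $j\ne0$ and $-z_0$ for the anchor.

*From assignments to plans.* Given a satisfying assignment, open all free facilities and the paid facilities of the true variables. Choose one true term in each clause. Deliver $\bar z_j+\kappa$ to every location in block $2T$ of a chosen term $T$, deliver $\bar z_j$ to every other $j\ne0$, and deliver $s/2$ to the anchor. The total is $s$, and each site is served by its own facilities.

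The floor of $T$ has $r_j=\ell_T$. The locations in block $2T$ share one value of $r_j$, which lies in $[\ell_T,\ell_T+\kappa]\subseteq[0,1]$. For the anchor,

$$z_0=\sum_{j\ne0}z_j\le\sum_{j\ne0}\theta_j=m'(A-\epsilon W)\le(1-\epsilon)m'A\le(1-\epsilon)b_0,$$

so $r_0\le\ell_1$. Hence $E=0$, and (7) gives $G=\epsilon$. The cost of this plan is the number of true variables, and its utility satisfies

$$U\ge(1-\epsilon)m'\ge(1-\epsilon)^2W/4.\tag{8}$$

*From plans to assignments.* Consider any plan with $G\le(1+\xi/W^2)\epsilon$. We construct a satisfying assignment with at most $C$ true variables. If $C>|V|$, make every variable true.

Otherwise the total amount shipped between different sites is at most $\xi$. In particular, $z_0\le s/2+\xi$. Since $U\le W$, the left side of (7) is at most $\xi$. Therefore $E\le3\xi$.

For $j\ne0$, let $e_j=z_j-\bar z_j$ be the *excess* at $j$. Let $e_T$ be the excess at the clause location of $T$. The *surplus* of a clause is $\sum_Te_T-\kappa$, where the sum is over its terms. From $z_0\le s/2+\xi$ and $E\le3\xi$ we get

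$$\sum_{j\ne0}e_j\ge(q+1)\kappa\chi-\xi,\qquad\sum_T\ \sum_{j\in\text{block }2T}|e_j-e_T|\le3W\xi.\tag{9}$$

Combining the two inequalities gives

$$\sum_{\text{floors }j}e_j+(q+1)\sum_{\text{clauses}}\text{surplus}\ \ge\ -(3W+1)\xi.$$

By Table 2, each floor excess and each clause surplus is at most the amount imported into its site. The positive terms on the left thus total at most $(q+1)\xi$. Since $q+2\le W$, every floor excess and every clause surplus is at least $-4W\xi$.

The floor of $T$ therefore has relative utility at least $\ell_T-4W\xi$. Since $E\le3\xi$, every $j$ in block $2T$ has $r_j\ge\ell_T-5W\xi$, and so

$$e_j\ge-5W^2\xi.\tag{10}$$

The bound on the surplus shows that each clause has a term $T$ with $e_T\ge\kappa/\nu-4W\xi$. By (9), every variable location of this term has excess at least $\kappa/\nu-7W\xi$. By (10), the total excess at the site of each variable of $T$ is at least

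$$\kappa/\nu-7W\xi-5W^3\xi\ge2W^3\xi>\xi.$$

The free facility and the imports cannot provide this much, so the paid facility at that site is open. Declaring the variables with open paid facilities true therefore satisfies every clause, and their number is at most $C$.

*Conclusion.* We have $\xi/W^2=\epsilon/(14\nu^2W^5)\ge c_\epsilon m^{-7}$, where $c_\epsilon=\epsilon(1-\epsilon)^5/(14\cdot4^5)$. Let $\mathrm{opt}$ be the least number of true variables in a satisfying assignment. By (8),

$$EFF^*(\epsilon)\ge\frac{(1-\epsilon)^2W}{4\,\mathrm{opt}}.$$

Every plan has $U\le W$. A plan as in the theorem would thus yield a satisfying assignment with at most

$$4(1-\epsilon)^{-2}\,2^{(\log N)^{1-\gamma}}\,\mathrm{opt}$$

true variables. Since $N$ is polynomial in the size of the formula, Fact 2 with parameter $\gamma/2$ implies P = NP.

For integer supply, multiply all demands, capacities, base amounts, the increment $\kappa$ and $s$ by a common denominator, and divide the distances by the same number. Keep the values $\bar u_j$ fixed. The plans built from assignments become integral, while costs and relative utilities are unchanged. The same argument applies. □
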